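# Sampling Approximately Low-Rank Ising Models: From the Trace to the Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koehler, Lee and Risteski gave sampling and counting algorithms for Ising models whose spectrum lies in an interval of length less than one, apart from $d_+$ outliers above it and outliers $-\lambda_1,\dots,-\lambda_{d_-}$ below it. Their running time is $(n\|J\|)^{O(d_++1)}e^{O(\sum_i\lambda_i)}$. We improve both factors. The cost of the negative outliers drops to $\prod_i(1+\lambda_i)^{O(1)}$, and their number does not enter the exponent of $n$. Under the Exponential Time Hypothesis this is optimal up to the constant in the exponent. The cost of the positive outliers drops to $(2n/d_+)^{O(d_+)}$ whenever the outliers on at least one side are bounded, which answers a question of those authors. In particular, for positive semidefinite interactions the running time does not depend on the size of the outliers.

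The main tool is a Gaussian observation built from a random partition of the spins. It carries a log-determinant's worth of information, and conditioning on it restores concentration in all directions at once.

## 1 Introduction

Given a symmetric matrix $J\in\mathbb R^{n\times n}$ and a field $h\in\mathbb R^n$, the Ising model is the distribution
$$p_{J,h}(x)=\frac1{Z_{J,h}}\exp\Big(\tfrac12\langle x,Jx\rangle+\langle h,x\rangle\Big),\qquad x\in\{\pm1\}^n .$$
We study how the spectrum of $J$ governs the complexity of sampling from $p_{J,h}$ and of approximating $Z_{J,h}$. If the spectrum fits in an interval of length less than one, Glauber dynamics mixes rapidly [EKZ22, AJKPV21]. For any fixed length greater than one, the problems are NP-hard [GKK24].

Koehler, Lee and Risteski [KLR22] allowed outliers. If $J$ has $d_+$ eigenvalues above $1-1/c$ and negative eigenvalues $-\lambda_1,\dots,-\lambda_{d_-}$, their algorithms achieve constant accuracy in time
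$$(n\|J\|)^{O(d_++1)}\;e^{O(c(\lambda_1+\dots+\lambda_{d_-}))}.\tag{1}$$
They showed that one negative eigenvalue of unrestricted size is NP-hard. Their instances have exponentially large entries, however, whereas (1) is superpolynomial as soon as $\sum_i\lambda_i\gg\log n$. They also asked whether the logarithm can be removed from the condition $d_+=o(n/\log n)$, under which (1) beats brute force.

Later work on negative outliers assumes more than spectral information. Anari, Koehler and Vuong [AKV24] handle one outlier of any size along the all-ones vector. Mikulincer and Sohn [MS25] prove rapid mixing with one outlier $-uu^\top$ when $\|u\|_\infty\le n^{-\Omega(1)}$. Guo, Spielman and Zhang [GSZ26] prove a spectral gap when the entrywise hyperbolic tangent of $J$, with zero diagonal, has top eigenvalue below one. These Markov chains are much faster than our algorithms where they apply. In general, though, an eigenvalue $-\lambda$ supported on two spins already slows Glauber dynamics by $e^{\Omega(\lambda)}$. Moitra, Risteski and Rohatgi [MRR26] extend the grid method for positive low-rank interactions to general base measures.

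We show that the sum $\sum_i\lambda_i$ in (1) can be replaced by $\sum_i\log(1+\lambda_i)$, for arbitrary eigenvectors and fields. We also remove the logarithm in the positive case.

### 1.1 Main results

Running times count operations on real numbers; see Appendix A.

**Theorem 1.1.** *For every $c\in(1,\infty)$ there is a constant $C$ with the following property. Let $J$ be symmetric, with $d_+$ eigenvalues greater than $1-1/c$, whose average is $\bar\mu$, and with negative eigenvalues $-\lambda_1\le\dots\le-\lambda_{d_-}$. Put*
$$\kappa=1+\min\{\bar\mu,\lambda_1\},\qquad \mathcal T=\Big(2n\prod_{i=1}^{d_-}(1+\lambda_i)\Big)^{C}\Big(\frac{2\kappa n}{d_+}\Big)^{O(d_+)} .$$
*Here $\lambda_1=0$ if $d_-=0$, the last factor is $1$ if $d_+=0$, and the constant in $O(d_+)$ is absolute. For all $h\in\mathbb R^n$ and $\varepsilon\in(0,1)$:*

1. *$Z_{J,h}$ can be approximated within a factor $e^{\varepsilon}$, with probability at least $1-e^{-n}$, in time $\mathcal T/\varepsilon^2$.*
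2. *$p_{J,h}$ can be sampled within total variation distance $\varepsilon$ in time $\mathcal T\log^{O(1)}(2/\varepsilon)$.*

*If $J\succeq0$, one may also take $c=\infty$, and then $\mathcal T=\operatorname{poly}(n)\,(2n/d_+)^{O(d_+)}$.*

Since $1+\lambda\le e^\lambda$ and $\kappa\le1+\|J\|$, for fixed $c$ this is never worse than (1), up to constants in the exponents. There are three gains.

- **Many large negative outliers.** For bounded $d_+$ and polynomially bounded $\kappa$, the time is polynomial whenever $\sum_i\log(1+\lambda_i)=O(\log n)$. This permits, for example, $\log n/\log\log n$ outliers of polylogarithmic size together with constantly many of polynomial size. Even a bound of the form $n^{O(d_-)}$ would not cover this case.
- **Up to $o(n)$ outliers.** If $\|J\|=O(1)$ and $d_++d_-=o(n)$, the time is $2^{o(n)}$.
- **Arbitrarily large positive outliers.** We have $\kappa\le 1+\lambda_1$, whatever the size of the positive eigenvalues.

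Our constant $C$ grows much faster with $c$ than the linear dependence in (1), and we have not optimized it.

The dependence on the negative outliers has the right form. The next statement is a variant of the reduction in [KLR22].

**Theorem 1.2.** *Assume the randomized Exponential Time Hypothesis. There is $c_0>0$ such that, for every efficiently computable $1\le d(n)\le n/\log n$, no algorithm approximates $Z_{-N,h}$ within a factor $2$, for all $h$ and all $N\succeq0$ of rank at most $d$, in time $\operatorname{poly}(n)(1+\|N\|)^{c_0d}$.*

## 2 Overview of techniques

We first collect three known tools and then outline the argument. Complete proofs are in the appendices.

### 2.1 Technical toolkit

**Models without outliers.** The following result is needed only for $c=\infty$.

**Theorem 2.1** ([AJKPV21, Theorem 12]). *If $0\preceq J\prec I$, Glauber dynamics for $p_{J,h}$ is within total variation distance $\varepsilon$ of stationarity after $O(n\log(n/\varepsilon)/(1-\|J\|))$ steps.*

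**Gaussian observations.** We use the Hubbard–Stratonovich transform in its Bayesian form, as in [BB19, EM22]. Let $\varphi$ denote the standard Gaussian density.

**Lemma 2.2.** *Let $X\sim p_{J,h}$ and $Y=GX+\xi$, where $\xi$ is an independent standard Gaussian vector. Given $Y=y$, the law of $X$ is $p_{J-G^\top G,\,h+G^\top y}$. The density of $Y$ is $\varphi(y)Z_{J-G^\top G,\,h+G^\top y}/Z_{J,h}$.*

*Proof.* Expand $\varphi(y-Gx)=\varphi(y)\exp(\langle G^\top y,x\rangle-\|Gx\|^2/2)$. ∎

**Crude estimates suffice.** A *pinning* fixes the first few spins. After padding with dummy spins, and up to an explicit factor, it is an Ising model on $n$ spins with interaction matrix $PJP$, where $P$ is a coordinate projection. The next lemma is a weighted form of a theorem of Sinclair and Jerrum [SJ89]. Appendix F contains a proof.

**Lemma 2.3.** *Suppose the partition function of every pinning of $p_{J,h}$ can be estimated within a factor $R$, with probability $3/4$, in time $t$. Then $p_{J,h}$ can be sampled with error $\varepsilon$ in time $t\,(2nR\log(2/\varepsilon))^{O(1)}$. Also, $Z_{J,h}$ can be estimated within a factor $e^\varepsilon$, with probability $1-e^{-n}$, in time $t\,(2nR)^{O(1)}/\varepsilon^2$.*

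### 2.2 Proof overview

After a shift by a multiple of the identity, write $J=A^\top A+J_0-N$. Here $A$ has $d_+$ rows, the bulk satisfies $0\preceq J_0\preceq\theta I$ with $\theta<1$, and $N=B^\top B$.

#### 2.2.1 Large negative eigenvalues: random splitting

**Warmup: two halves.** Split the spins in two, and write $Bx=u+v$ accordingly. Then
$$\|u+v\|^2+\|u-v\|^2=2\|u\|^2+2\|v\|^2 .$$
By Lemma 2.2, observing $u-v$ in Gaussian noise removes the interaction through $N$ between the halves. If the split is random, then for *every* $x$ the vector $u-v$ has mean zero and covariance $BB^\top$. So the observation can be guessed, at a cost of $\frac12\log\det(I+N)$ in relative entropy, without knowing where the measure is concentrated.

**No bulk.** When $J_0=0$, we reveal the spins in random order and maintain weighted partial configurations. The same identity, applied to the revealed and unrevealed spins, gives a resampling rule that needs only $\operatorname{poly}(n,\det(I+N))$ particles.

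**Restoring concentration.** Adding the bulk is the main difficulty. Even $p_{-N,h}$ can be multimodal, and a small change of field can make an exponentially rare mode dominant. We show that after splitting into a large constant number of parts, the conditional measure is subgaussian up to an additive error of order $\operatorname{rank}N+\log\det(I+N)$. The reason is that a change of mean confined to one sparse random part reveals information about that part, and so costs relative entropy.

**Adding the bulk.** We add $J_0$ in constantly many small increments. By the subgaussian bound, a simple chain that calls the previous sampler estimates conditional means accurately. These estimates define a proposal for importance sampling, and Lemma 2.3 turns the resulting estimate of $Z$ into the next sampler.

#### 2.2.2 Large positive eigenvalues: nets and arrangements

Lemma 2.2 writes $Z_{J,h}$ as an integral over $\mathbb R^{d_+}$. By Lemma 2.3 we can afford an error of $e^{O(d_+)}$, so a grid of unit spacing is enough. For very large eigenvalues we use a hyperplane arrangement in place of the grid. On each cell the integrand is Gaussian up to a factor $e^{O(d_+)}$, however large the cell is.

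## 3 Applications

**Antiferromagnetic models on graphs with communities.** Suppose a graph has maximum degree $D$, at most $k$ adjacency eigenvalues above $\lambda$, and none below $-\lambda$. If $2\beta\lambda\le1-1/c$, the antiferromagnetic model at inverse temperature $\beta$ has $\mathcal T\le(2n(1+\beta D)^k)^C$ for every field. This is polynomial when $k\log(1+\beta D)=O(\log n)$. The corresponding condition from (1) is $k\beta D=O(\log n)$.

**Hopfield networks and Gaussian mixture posteriors.** A Hopfield network with $m\le n$ patterns has a positive semidefinite interaction matrix of rank at most $m$. So does the label posterior of a symmetric two-component Gaussian mixture in dimension $m$ [KLR22, Section 3]. We obtain $\mathcal T\le\operatorname{poly}(n)(2n/m)^{O(m)}$, uniformly in the temperature or signal strength. This is subexponential for all $m=o(n)$.

**The mean-field regime.** Let $0<F=\|J\|_F^2\le n$, and apply Theorem 1.1 to $J+I/3$ with $c=3$. Then $d_+\le9F$, $\kappa^{d_+}\le e^{d_+\bar\mu}\le e^{6F}$ and $\sum_i\lambda_i\le3F$. Hence $\mathcal T\le\operatorname{poly}(n)(2n/F)^{O(F)}$. This is subexponential throughout the regime $\|J\|_F^2=o(n)$, where [KLR22] required $o(n/\log n)$.

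## Overview of Appendix

Appendix A fixes notation. Appendix B treats negative semidefinite interactions. Appendix C proves the concentration theorem, and Appendix D uses it to add the bulk. Appendix E adds the positive outliers and proves Theorem 1.1. Appendix F contains two standard arguments, and Appendix G proves Theorem 1.2.

## A Notation and definitions

We work with exact real arithmetic. Elementary functions and uniform or Gaussian draws have unit cost, and a spectral decomposition has polynomial cost. Success probabilities of estimators are amplified by taking medians. The matrix norm $\|\cdot\|$ is the operator norm.

For $N\succeq0$ put
$$L(N)=\operatorname{rank}N+\log\det(I+N).$$
By interlacing, $L(PNP)\le L(N)$ for every coordinate projection $P$. In Appendices B–D we write $N=B^\top B$, where $B$ has $d=\operatorname{rank}N$ rows and columns $b_1,\dots,b_n$. Note that $\det(I+BB^\top)=\det(I+N)$.

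We write $H$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $m(\nu)$ for the mean of $\nu$. Pinsker's inequality says that two laws on $\{\pm1\}$ with means $a,a'$ have relative entropy at least $(a-a')^2/2$.

For a measure $\nu$ of full support on a hypercube and $\alpha>0$, define the *subgaussian defect*
$$\delta_\alpha(\nu)=\max_{\nu'}\Big\{\frac{\|m(\nu')-m(\nu)\|^2}{2\alpha}-\mathrm{KL}(\nu'\|\nu)\Big\}=\sup_u\Big\{\log\mathbb E_\nu e^{\langle u,X-m(\nu)\rangle}-\frac\alpha2\|u\|^2\Big\}.$$
As in [BG99], both expressions equal the supremum over $(u,\nu')$ of $\langle u,m(\nu')-m(\nu)\rangle-\frac\alpha2\|u\|^2-\mathrm{KL}(\nu'\|\nu)$. The second shows that $\delta_\alpha$ is additive over independent blocks.

Let $\nu^u\propto e^{\langle u,x\rangle}\nu$ and $\Delta=m(\nu^u)-m(\nu)$. Since $\mathrm{KL}(\nu^u\|\nu)+\mathrm{KL}(\nu\|\nu^u)=\langle u,\Delta\rangle$, we have
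$$\frac{\|\Delta\|^2}{2\alpha}\le\langle u,\Delta\rangle+\delta_\alpha(\nu)\le\alpha\|u\|^2+\frac{\|\Delta\|^2}{4\alpha}+\delta_\alpha(\nu).$$
Therefore, for all $u$,
$$\|m(\nu^u)-m(\nu)\|^2\le4\alpha^2\|u\|^2+4\alpha\,\delta_\alpha(\nu).\tag{2}$$

## B Negative semidefinite interactions: a particle algorithm

**Theorem B.1.** *For $N\succeq0$ and any $h$, one can compute in time $(2n\det(I+N))^{O(1)}$ a number that lies in $[\frac14,100]\cdot Z_{-N,h}$ with probability at least $0.9$.*

Write $\omega(x)=e^{\langle h,x\rangle-\|Bx\|^2/2}$ and $Z=\sum_x\omega(x)$. Let $K=100n^2$, draw $t_1,\dots,t_n$ independently and uniformly from $[K]$, and put $T_j=\{i:t_i\le j\}$. For $1\le j<K$ and $s=j/K$, define
$$\epsilon_{ij}=\frac{\mathbf 1_{i\in T_j}-s}{\sqrt{s(1-s)}},\qquad z_j(x)=\sum_i\epsilon_{ij}x_ib_i,$$
$$V_j=\sum_i(1+\epsilon_{ij}^2)b_ib_i^\top=\frac1s\sum_{i\in T_j}b_ib_i^\top+\frac1{1-s}\sum_{i\notin T_j}b_ib_i^\top .$$
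If $u=\sum_{i\in T_j}x_ib_i$ and $v=Bx-u$, then $\|Bx\|^2+\|z_j(x)\|^2=\|u\|^2/s+\|v\|^2/(1-s)$. Consequently, for every $\zeta\in\mathbb R^d$,
$$\omega(x)\,e^{-\|\zeta-z_j(x)\|^2/2}=\psi_{j,\zeta}(x_{T_j})\cdot\big(\text{a function of }\zeta\text{ and }x_{T_j^c}\big),\tag{3}$$
where
$$\psi_{j,\zeta}(x_{T_j})=\exp\Big(\sum_{i\in T_j}h_ix_i-\frac{\|u\|^2}{2s}+\sqrt{\tfrac{1-s}{s}}\,\langle\zeta,u\rangle\Big).$$
Finally, set
$$\iota_j(x)=\mathbb E_{\zeta\sim\mathcal N(0,V_j)}\,e^{-\|\zeta-z_j(x)\|^2/2}=\det(I+V_j)^{-1/2}\,e^{-\frac12\langle z_j(x),(I+V_j)^{-1}z_j(x)\rangle}.$$

**Lemma B.2.** *Let $\Lambda=200K\det(I+N)^{200}$ and $\mathcal G=\{x:\iota_j(x)\ge1/\Lambda\text{ for all }1\le j<K\}$. With probability at least $0.96$, the $t_i$ are distinct and $p_{-N,h}(\mathcal G)\ge1/2$.*

*Proof.* A collision has probability at most $0.005$.

We next use the self-normalization method of [BT08, PKL04]. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives $\mathbb E e^{Y-Y^2/2-\mathbb EY^2/2}\le1$ for centered $Y$. For fixed $j$, the $\epsilon_{ij}$ are independent with mean zero and variance one. Hence $\mathbb E\exp(\langle g,z_j(x)\rangle-\frac12\langle g,V_jg\rangle)\le1$ for all $g$ and $x$. Integrating over $g\sim\mathcal N(0,I)$ shows that
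$$\mathcal E_j(x):=\det(I+V_j)^{-1/2}\,e^{\frac12\langle z_j(x),(I+V_j)^{-1}z_j(x)\rangle}$$
has expectation at most one. Apply Markov's inequality twice. With probability at least $0.99$, the set of $x$ with $\max_j\mathcal E_j(x)\le200K$ has $p_{-N,h}$-measure at least $1/2$.

The matrices $(1-j/K)^{-1}\sum_{t_i>j}b_ib_i^\top$, for $0\le j<K$, form a martingale starting at $BB^\top$. Applying the concave function $\log\det(I+\cdot)$ gives a nonnegative supermartingale. By the maximal inequality, it stays at most $100\log\det(I+N)$ with probability $0.99$. Reversing time gives the same bound for the other summand of $V_j$. For $M,M'\succeq0$ we have $\det(I+M+M')\le\det(I+M)\det(I+M')$. Thus $\max_j\det(I+V_j)\le\det(I+N)^{200}$ with probability $0.98$.

The lemma follows from $1/\iota_j=\det(I+V_j)\,\mathcal E_j$. ∎

**The algorithm.** Let $M=\lceil10^8\Lambda^2K^3\rceil$. We maintain a nonnegative weight function $w$ on partial configurations, starting with weight one on the empty configuration. Abort if two of the $t_i$ coincide. For $j=1,\dots,K$, perform step 1, and if $j<K$ also perform steps 2 and 3.

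1. Extend each configuration in the support of $w$ to $T_j$ in all possible ways (at most two), copying its weight. The support now has size at most $2M$.
2. On this support define $\pi_\zeta(y)\propto w(y)\psi_{j,\zeta}(y)$. Let $\tilde\pi$ be the average of $\pi_\zeta$ over $\Theta(M^2\log(MK))$ independent draws $\zeta\sim\mathcal N(0,V_j)$. Let $q$ be the equal mixture of $\tilde\pi$ and the uniform law on the support.
3. Draw $y_1,\dots,y_M$ independently from $q$, and replace $w$ by $\frac1M\sum_l\frac{w(y_l)}{q(y_l)}\mathbf 1_{y_l}$.

Output $\sum_xw(x)\omega(x)$.

*Proof of Theorem B.1.* The running time is polynomial in $M$. Fix $t_1,\dots,t_n$ satisfying Lemma B.2. For weights on $\{\pm1\}^{T_j}$ define
$$\mathcal Z(w)=\sum_xw(x_{T_j})\omega(x),\qquad\mathcal Z_{\mathcal G}(w)=\sum_{x\in\mathcal G}w(x_{T_j})\omega(x).$$
Step 1 preserves both quantities, and step 3 preserves their conditional expectations. Initially $\mathcal Z=Z$ and $\mathcal Z_{\mathcal G}\ge Z/2$. The output is the final value of $\mathcal Z$. By the maximal inequality, $\mathcal Z\le100Z$ throughout with probability $0.99$.

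Let $\bar\pi=\mathbb E_\zeta\pi_\zeta$. By Hoeffding's inequality, with probability $0.99$ we have $\|\tilde\pi-\bar\pi\|_\infty\le1/(2M)$ in every round, and hence $q\ge\bar\pi/2$.

By (3), $\pi_\zeta$ is the marginal on $T_j$ of the law proportional to $w(x_{T_j})\omega(x)e^{-\|\zeta-z_j(x)\|^2/2}$. The normalizing constant of that law is at most $\mathcal Z(w)$. Averaging over $\zeta$ gives
$$\bar\pi(y)\ge\frac{w(y)}{\mathcal Z(w)}\sum_{x:\,x_{T_j}=y}\omega(x)\iota_j(x)\ge\frac{w(y)}{\Lambda\mathcal Z(w)}\sum_{x\in\mathcal G:\,x_{T_j}=y}\omega(x).$$
So in any round with $\mathcal Z(w)\le100Z$ and $q\ge\bar\pi/2$, the new value of $\mathcal Z_{\mathcal G}$ is an average of $M$ independent terms in $[0,200\Lambda Z]$. By Chebyshev's inequality, it differs from the old value by more than $Z/(4K)$ with probability at most $1/(100K)$.

Outside an event of total probability $0.07$, we therefore finish with $Z/4\le\mathcal Z_{\mathcal G}\le\mathcal Z\le100Z$. ∎

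## C Concentration after a random splitting

Throughout this appendix, $L=L(N)$.

### C.1 The splitting observation

Fix $r\ge2$, and let $v_a=\sqrt r\,e_a-r^{-1/2}\mathbf 1\in\mathbb R^r$ for $a\in[r]$. Then
$$\langle v_a,v_b\rangle=r\mathbf 1_{a=b}-1,\qquad\sum_av_a=0,\qquad\frac1r\sum_av_av_a^\top\preceq I.$$
For a coloring $\chi:[n]\to[r]$, let $G_\chi$ be the $rd\times n$ matrix with columns $v_{\chi(i)}\otimes b_i$. The *$r$-splitting* of a random configuration $X$ is the pair
$$\Omega=(\chi,S),\qquad S=G_\chi X+\xi,$$
where $\chi$ is uniform, $\xi$ is standard Gaussian, and $X,\chi,\xi$ are independent. Put $N_\chi=N+G_\chi^\top G_\chi$. Let $\gamma$ be the density of $\mathcal N(0,\Gamma)$, where $\Gamma=I+I_r\otimes BB^\top$.

**Lemma C.1.** *The matrix $N_\chi$ is block diagonal with respect to the color classes, and $L(N_\chi)\le rL$. For any law of $X$,*
$$I(X;\Omega)+\mathbb E\,\mathrm{KL}\big(\operatorname{law}(S\mid\chi)\,\|\,\gamma\big)\le\frac r2\log\det(I+N).\tag{4}$$

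*Proof.* We have $(N_\chi)_{ij}=r\mathbf 1_{\chi(i)=\chi(j)}N_{ij}$. Let $B_a$ consist of the columns of color $a$. Each block $rB_a^\top B_a$ has rank at most $d$, and concavity gives $\sum_a\log\det(I+rB_aB_a^\top)\le r\log\det(I+BB^\top)$.

For every $x$, the cross terms in $\mathbb E_\chi(G_\chi x)(G_\chi x)^\top$ vanish, so this matrix is at most $\Gamma-I$. The left side of (4) equals
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(G_\chi X,I)\,\|\,\gamma\big)=\tfrac12\Big(\log\det\Gamma+\operatorname{Tr}\big[\Gamma^{-1}\big(I+\mathbb E(G_\chi X)(G_\chi X)^\top\big)\big]-rd\Big),$$
which is at most $\frac12\log\det\Gamma$. ∎

By Lemma 2.2, conditioning $p_{J_0-N,h}$ on $\Omega$ replaces $N$ by $N_\chi$ and shifts the field. In particular, if $J_0=0$, the color classes are independent given $\Omega$.

The main result of this appendix is the following.

**Theorem C.2.** *Let $0\le\theta<1$ and $\alpha=2/(1-\theta)$. There are $r$ and $C_1$, depending only on $\theta$, such that the following holds. If $0\preceq J_0\preceq\theta I$, $X\sim p_{J_0-N,h}$, and $\Omega$ is the $r$-splitting of $X$, then*
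$$\mathbb E\,\delta_\alpha\big(\operatorname{law}(X\mid\Omega)\big)\le C_1L.$$

### C.2 The case without a bulk

Two colors already make the measure nearly a product. This step is related to the decompositions by conditioning in [RT12, Aus18, Eld20, EM22], the last two of which also bound information by a log-determinant. Write $\rho_a$ for the product measure with mean $a$.

**Lemma C.3.** *Let $X\sim p_{-N,h}$, let $U$ be its $2$-splitting, and let $a=\mathbb E[X\mid U]$. Then $\mathbb E\,\mathrm{KL}(\operatorname{law}(X\mid U)\|\rho_a)\le2L$.*

*Proof.* The left side equals $\sum_iH(X_i\mid U)-H(X\mid U)$. Fix the coloring, with classes $T$ and $T^c$. Let $O_i$ be the class not containing $i$, and let $O_i'$ be the class of $i$ with $i$ removed. Conditional independence gives
$$H(X_i\mid S)=H(X_i\mid S,X_{O_i})\le H(X_i\mid X_{O_i}).$$
For a random coloring, $O_i$ and $O'_i$ are both uniform subsets of $[n]\setminus\{i\}$. Hence, by the chain rule,
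$$\sum_iH(X_i\mid U)\le\mathbb E_\chi\sum_iH(X_i\mid X_{O'_i})\le\mathbb E_\chi\big[H(X_T)+H(X_{T^c})\big].$$
On the other hand, $H(X\mid U)=\mathbb E_\chi[H(X_T\mid S)+H(X_{T^c}\mid S)]$. The difference is at most $2I(X;U)$, which is at most $2L$ by (4). ∎

Closeness in relative entropy says nothing about exponentially rare modes. The next lemma controls these too. It uses a chain-rule argument in the style of Marton [Mar96]. The idea that an object confined to a random set carries information about that set is familiar from the encoding argument of [ALWZ21].

**Lemma C.4.** *For every $\alpha>1$ there are $r,C_1$ such that, if $X\sim p_{-N,h}$ and $\Omega$ is its $r$-splitting, then $\mathbb E\,\delta_\alpha(\operatorname{law}(X\mid\Omega))\le C_1L$.*

*Proof.* Choose $\tau\in(0,1)$ with $(1+\tau)(2+3\tau)/(1-\tau)\le2\alpha$, and let $r=\lceil\tau^{-1}e^{1+4/\tau}\rceil$. By additivity of the defect and symmetry of the colors, it suffices to treat one class $T=\chi^{-1}(1)$.

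Let $\nu_\Omega=\operatorname{law}(X_T\mid\Omega)$. Let $\nu'_\Omega$ attain the maximum defining $\delta_\alpha(\nu_\Omega)$; by continuity and compactness it can be chosen measurably. Put
$$\mathcal K=\mathbb E\,\mathrm{KL}(\nu'_\Omega\|\nu_\Omega),\qquad\mathcal D=\mathbb E\|m(\nu'_\Omega)-m(\nu_\Omega)\|^2 .$$
We must show that $\mathcal D\le2\alpha\mathcal K+O_\alpha(L)$.

Let $U$ be a $2$-splitting of $X$ with a fresh coloring and fresh noise, and let $a=\mathbb E[X\mid U]$. Given $\Omega$, draw $X'_T\sim\nu'_\Omega$ independently of $(X,U)$. Form the hybrid configuration
$$W=(X'_T,X_{T^c})\in\{\pm1\}^n,\qquad\text{and put}\quad\mathcal I=I(W;\Omega\mid U).$$

**Step 1: an upper bound on $\mathcal I$.** The classes are independent given $\Omega$, so
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(W\mid\Omega)\,\|\operatorname{law}(X\mid\Omega)\big)=\mathcal K.$$
Let $f_\chi$ be the density of $S$ given $\chi$. By Bayes' rule, for every $x$,
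$$\frac{\Pr(X=x\mid\Omega)}{\Pr(X=x)}=\frac{\varphi(S-G_\chi x)}{f_\chi(S)}\le\frac{\varphi(0)}{f_\chi(S)} .$$
The logarithm of the right side has expectation $I(X;\Omega)+\mathbb E\|\xi\|^2/2$, which is at most $rL/2$ by (4). Therefore
$$I(W;\Omega)\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(W\mid\Omega)\,\|\operatorname{law}(X)\big)\le\mathcal K+rL/2 .$$
The pair $(W,\Omega)$ is independent of $U$ given $X$, so $I(W;U\mid\Omega)\le I(X;U)\le L$. Hence
$$\mathcal I\le I(W;\Omega,U)\le\mathcal K+(r/2+1)L.\tag{5}$$

**Step 2: sequential means.** For a random vector $V$ write $\|V\|_*=(\mathbb E\|V\|^2)^{1/2}$. Let $\mathcal F_i$ be the $\sigma$-field generated by $U$ and $W_{<i}$, and define
$$\Delta^0_i=\mathbb E[X_i\mid U,\Omega,X_{<i}]-a_i,\qquad\Delta_i=\mathbb E[W_i\mid\mathcal F_i,\Omega]-a_i,\qquad\Psi_i=\mathbf 1_{i\in T}\Delta_i .$$
By the chain rule, Pinsker's inequality and Lemma C.3,
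$$\|\Delta^0\|_*^2\le2\,\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X\mid U,\Omega)\,\|\,\rho_a\big)\le2I(X;\Omega\mid U)+4L\le\beta:=(r+4)L.$$
The last step uses $I(X;\Omega\mid U)\le I(X;\Omega)$, valid because $U$ and $\Omega$ are independent given $X$.

Conditioning also on $X'_T$ does not change $\Delta^0_i$, and $W_{<i}$ is a function of $(\Omega,X_{<i},X'_T)$. So on the event $i\notin T$ we have $\Delta_i=\mathbb E[\Delta^0_i\mid\mathcal F_i,\Omega]$. Moreover, $m(\nu'_\Omega)-m(\nu_\Omega)$ is the restriction to $T$ of $\mathbb E[\Psi-\Delta^0\mid\Omega]$. Jensen's inequality now gives
$$\|\Delta-\Psi\|_*\le\sqrt\beta,\qquad\sqrt{\mathcal D}\le\|\Psi\|_*+\sqrt\beta.\tag{6}$$

**Step 3: the unpredictable part of $\Psi$.** Again by the chain rule and Pinsker's inequality,
$$\mathcal I=\sum_iI(W_i;\Omega\mid\mathcal F_i)\ge\frac12\sum_i\mathbb E\big(\Delta_i-\mathbb E[\Delta_i\mid\mathcal F_i]\big)^2 .$$
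Put $\bar\Psi_i=\mathbb E[\Psi_i\mid\mathcal F_i]$. Subtracting a conditional expectation is a contraction in $L^2$, so (6) yields
$$\|\Psi-\bar\Psi\|_*\le\sqrt{2\mathcal I}+\sqrt\beta.\tag{7}$$

**Step 4: the predictable part of $\Psi$.** Let $q_i=\Pr(i\in T\mid\mathcal F_i)$, and let $k_i$ be the relative entropy of $\mathrm{Ber}(q_i)$ with respect to $\mathrm{Ber}(1/r)$. The indicators $\mathbf 1_{i\in T}$ are independent of each other and of $U$. Thus
$$\sum_i\mathbb Ek_i=\sum_iI(\mathbf 1_{i\in T};W_{<i}\mid U)\le I(T;W\mid U)\le\mathcal I .$$
If $q_i\le\tau$, Cauchy–Schwarz gives $\bar\Psi_i^2\le\tau\,\mathbb E[\Psi_i^2\mid\mathcal F_i]$. If $q_i>\tau$, then $k_i\ge q_i\log(rq_i/e)\ge4q_i/\tau$, so $\bar\Psi_i^2\le4q_i^2\le\tau k_i$. Summing over $i$,
$$\|\bar\Psi\|_*^2\le\tau\|\Psi\|_*^2+\tau\mathcal I.\tag{8}$$

**Conclusion.** We have $\|\Psi\|_*^2=\|\Psi-\bar\Psi\|_*^2+\|\bar\Psi\|_*^2$. Using $(y+z)^2\le(1+\tau)y^2+(1+1/\tau)z^2$, we obtain from (7) and (8) that
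$$(1-\tau)\|\Psi\|_*^2\le(2+3\tau)\mathcal I+(1+1/\tau)\beta .$$
By (6) and the choice of $\tau$, it follows that $\mathcal D\le2\alpha\mathcal I+O_\alpha(\beta)$. Now apply (5). ∎

### C.3 Lifting to a bulk

**Lemma C.5.** *Let $X\sim\nu$, and let $Y=RX+\xi$ with independent standard Gaussian noise and $\|R\|^2\le\theta$. Write $\nu_y=\operatorname{law}(X\mid Y=y)$. If $1/\alpha=1/\alpha_0-\theta>0$, then $\delta_\alpha(\nu)\le\mathbb E\,\delta_{\alpha_0}(\nu_Y)$.*

*Proof.* The density of $Y$ is $P=e^f\varphi$, where $f(y)=\log\mathbb E_\nu e^{\langle y,RX\rangle-\|RX\|^2/2}$ and $\nabla f(y)=R\,m(\nu_y)$. Put $D_f(y',y)=f(y')-f(y)-\langle\nabla f(y),y'-y\rangle$.

Given another measure $\nu'$, define $Y'$, its density $P'$, and $\nu'_{y'}$ in the same way. By the chain rule,
$$\mathrm{KL}(\nu'\|\nu)=\mathrm{KL}(P'\|P)+\mathbb E\,\mathrm{KL}(\nu'_{Y'}\|\nu_{Y'}).$$
Lemma F.1 provides a coupling of $Y$ and $Y'$ with
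$$\mathrm{KL}(P'\|P)\ge\mathbb E\big[\tfrac12\|Y'-Y\|^2-D_f(Y',Y)\big].$$
Let $\Delta=m(\nu'_{Y'})-m(\nu_Y)$. Since $\log(\nu_y/\nu_{y'})(x)=f(y')-f(y)-\langle y'-y,Rx\rangle$, we have
$$\mathrm{KL}(\nu'_{Y'}\|\nu_{Y'})=\mathrm{KL}(\nu'_{Y'}\|\nu_Y)-\langle Y'-Y,R\Delta\rangle+D_f(Y',Y).$$
When we add these, the terms $D_f$ cancel, and
$$\begin{aligned}\mathrm{KL}(\nu'\|\nu)&\ge\mathbb E\Big[\tfrac12\|Y'-Y\|^2-\langle Y'-Y,R\Delta\rangle+\frac{\|\Delta\|^2}{2\alpha_0}-\delta_{\alpha_0}(\nu_Y)\Big]\\&\ge\frac{\mathbb E\|\Delta\|^2}{2\alpha}-\mathbb E\,\delta_{\alpha_0}(\nu_Y).\end{aligned}$$
Finally, $\mathbb E\Delta=m(\nu')-m(\nu)$, so Jensen's inequality completes the proof. ∎

*Proof of Theorem C.2.* Take $r,C_1$ from Lemma C.4 with parameter $\alpha_0=2/(1+\theta)$. Let $Y=J_0^{1/2}X+\xi'$ with fresh noise. Given $Y$, the law of $X$ is $p_{-N,\,h+J_0^{1/2}Y}$, and $\Omega$ is still its $r$-splitting. Hence $\mathbb E\,\delta_{\alpha_0}(\operatorname{law}(X\mid Y,\Omega))\le C_1L$. Apply Lemma C.5 to $\operatorname{law}(X\mid\Omega)$ and average over $\Omega$. ∎

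## D Sampling with negative spikes and a bulk

**Theorem D.1.** *For every $0\le\theta<1$ there is $C$ such that both conclusions of Theorem 1.1 hold with $\mathcal T=(2ne^{L(N)})^C$ for all $J=J_0-N$ with $0\preceq J_0\preceq\theta I$ and $N\succeq0$.*

Fix $\theta$, take $\alpha,r,C_1$ from Theorem C.2, and put $\eta=1/(4\alpha)\le1/8$. Implicit constants in this appendix depend only on $\theta$.

### D.1 Estimating a mean

**Lemma D.2.** *Let $0\preceq F\preceq\eta I$, $X\sim\nu=p_{J'+F,g}$, and $Y=F^{1/2}X+\xi$. Put $\nu_y=p_{J',\,g+F^{1/2}y}$ and $\delta=\mathbb E\,\delta_\alpha(\nu_Y)$. Using $\operatorname{poly}(n)$ time and exact samples from the measures $\nu_y$, one can compute $\hat m\in[-1,1]^n$ with*
$$\mathbb E\|\hat m-m(\nu)\|^2=O(1+\delta).$$

*Proof.* Let $s=1/n$, and consider the chain
$$X_k\sim\nu_{Y_k},\qquad Y_{k+1}=(1-s)Y_k+sF^{1/2}X_k+\sqrt{1-(1-s)^2}\,\xi_k,$$
with fresh standard Gaussians $\xi_k$. The law of $Y$ is stationary. Indeed, if $Y_k$ has this law, then $Y_k-F^{1/2}X_k$ is standard Gaussian and independent of $X_k$, and hence so is $Y_{k+1}-F^{1/2}X_k$.

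The algorithm runs a copy $(X'_k,Y'_k)$ from $Y'_0=0$. Couple it with a stationary copy $(X_k,Y_k)$, using the same $\xi_k$ and conditionally independent spins. Let $e_k=\mathbb E\|Y'_k-Y_k\|^2$, so that $e_0\le2n$. Applying (2) to the measure $\nu_{Y_k}$ of the stationary copy gives
$$\mathbb E\|m(\nu_{Y'_k})-m(\nu_{Y_k})\|^2\le4\alpha^2\eta\,e_k+4\alpha\delta=\alpha e_k+4\alpha\delta.\tag{9}$$
Separate the conditional mean and variance of $X'_k-X_k$, and use convexity of the squared norm. This gives
$$e_{k+1}\le(1-s)e_k+s\eta(\alpha e_k+4\alpha\delta)+2s^2\eta n\le(1-\tfrac34s)e_k+s(\delta+1).$$
So $e_k\le1+\frac43(\delta+1)$ for $k=\lceil2n\log(2n)\rceil$. By (9), $\|\mathbb EX'_k-m(\nu)\|^2=O(1+\delta)$. Let $\hat m$ be the average of $X'_k$ over $n$ independent runs. Then $\mathbb E\|\hat m-\mathbb EX'_k\|^2\le1$. ∎

### D.2 Estimating the partition function

We now use estimated means to simulate a sequence of Gaussian observations, as in algorithmic stochastic localization [EMS22]. As in [Che+23], the error is measured along the true process. The simulation is used only as a proposal for importance sampling, analyzed by the truncation argument of [CD18].

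*Proof of Theorem D.1.* Let $\theta_j=\min\{j\eta,\theta\}$. We prove the statement for $0\preceq J_0\preceq\theta_jI$ by induction on $j$. This takes a constant number of steps. Each of these classes is closed under pinning, and pinning does not increase $L=L(N)$. By Lemma 2.3, it therefore suffices at each step to estimate $Z=Z_{J,h}$ within a constant factor, with probability $3/4$, in time $(2ne^L)^{O(1)}$. The case $j=0$ is Theorem B.1.

For the inductive step, write $J_0=J_0'+F$ with $0\preceq J'_0\preceq\theta_{j-1}I$ and $0\preceq F\preceq\eta I$. For a coloring $\chi$, let $J_\chi=J_0'-N_\chi$. Since $L(N_\chi)\le rL$, the inductive hypothesis gives sampling and counting algorithms for $J_\chi$, with any field, with $\mathcal T=(2ne^L)^{O(1)}$. We treat these as exact until the last paragraph.

**The true process.** Let $K=n^2$ and $R=(F/K)^{1/2}$. Draw $X\sim p_{J,h}$, its $r$-splitting $\Omega=(\chi,S)$, and $Y_k=RX+\xi_k$ for $1\le k\le K$. By Lemma 2.2, the law of $X$ given $(\Omega,Y_{\le k})$ is
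$$\nu_k=p_{J_\chi+(1-k/K)F,\;g_k},\qquad g_k=h+G_\chi^\top S+R(Y_1+\dots+Y_k).$$
For $0\le k<K$, let $m_k=m(\nu_k)$. Let $\hat m_k$ be the estimate of $m_k$ from Lemma D.2, computed with fresh randomness and $J'=J_\chi$. Let $\mathbb P$ be the law of $(\chi,S,\hat m_0,Y_1,\dots,\hat m_{K-1},Y_K)$.

The parameter $\delta$ of Lemma D.2 has expectation
$$\mathbb E\,\delta_\alpha\big(\operatorname{law}(X\mid\Omega,Y_{\le k},\tilde Y)\big),\qquad\tilde Y=((1-k/K)F)^{1/2}X+\tilde\xi .$$
Given $(Y_{\le k},\tilde Y)$, the configuration $X$ follows an Ising model with matrix $J'_0-N$, and $\Omega$ is its $r$-splitting. Theorem C.2 bounds this expectation by $C_1L$. Hence
$$\mathbb E_{\mathbb P}\|\hat m_k-m_k\|^2=O(1+L).\tag{10}$$

**The proposal.** Under $\mathbb Q$, draw $\chi$ uniformly and $S\sim\gamma$. Then, for $k=0,\dots,K-1$, compute $\hat m_k$ by the same procedure and draw $Y_{k+1}\sim\mathcal N(R\hat m_k,I)$. The conditional laws of the $\hat m_k$ are the same under $\mathbb P$ and $\mathbb Q$. So by Lemma 2.2, the likelihood ratio $w=d\mathbb P/d\mathbb Q$ satisfies
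$$Zw=Z_{J_\chi,g_K}\cdot\frac{\varphi(S)}{\gamma(S)}\prod_{k=0}^{K-1}\frac{\varphi(Y_{k+1})}{\varphi(Y_{k+1}-R\hat m_k)}.\tag{11}$$
We can sample from $\mathbb Q$ and evaluate the right side of (11).

**Relative entropy.** Let $P_k$ be the law of $Y_{k+1}$ given the past under $\mathbb P$. Its mean is $Rm_k$, so
$$\mathrm{KL}\big(P_k\|\mathcal N(R\hat m_k,I)\big)=\mathrm{KL}\big(P_k\|\mathcal N(Rm_k,I)\big)+\tfrac12\|R(\hat m_k-m_k)\|^2 .$$
The first term on the right is at most the Rényi divergence of order two. This equals
$$\log\mathbb E\exp\langle R(X^1-m_k),R(X^2-m_k)\rangle,$$
where $X^1,X^2\sim\nu_k$ are independent. The exponent is centered and has absolute value at most $4\eta n/K\le n/K$. By Hoeffding's lemma, the first term is at most $n^2/(2K^2)=1/(2K)$. Summing over $k$, and using (4), (10) and $\|R\|^2\le1/K$, we obtain
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le D:=C_2(1+L)$$
for a constant $C_2$ depending only on $\theta$.

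**Importance sampling.** Average (11) over $M=\lceil1600e^{2D+2}\rceil$ independent draws from $\mathbb Q$. By Markov's inequality, the average is at most $100Z$ with probability $0.99$.

For the lower bound, note that $\mathbb E_{\mathbb P}(\log w)_+\le D+1$, so $\mathbb P(w\le e^{2D+2})\ge1/2$. Under $\mathbb Q$, the variable $w\mathbf 1\{w\le e^{2D+2}\}$ therefore has mean at least $1/2$, and its second moment is at most $e^{2D+2}$. By Chebyshev's inequality, the average of (11) is at least $Z/4$ with probability $0.99$.

**Inexact oracles.** There are $M'=M\operatorname{poly}(n)$ oracle calls. Run each sampler with total variation error $1/(100M')$. Estimate each $Z_{J_\chi,g_K}$ within a factor $2$, with failure probability $1/(100M')$. By coupling with the exact procedure, the output lies in $[Z/8,200Z]$ with probability at least $0.96$. The total time is $(2ne^L)^{O(1)}$, which completes the induction. ∎

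## E Estimation and sampling with positive and negative spikes

Let $J=A^\top A+J'$, where $A\in\mathbb R^{d\times n}$ and $1\le d\le n$. Define
$$\Phi(y)=e^{-\|y\|^2/2}Z_{J',\,h+A^\top y}=\sum_xe^{\frac12\langle x,Jx\rangle+\langle h,x\rangle}\,e^{-\|y-Ax\|^2/2}.\tag{12}$$
Thus $\Phi\le Z_{J,h}$ everywhere, and $\int\Phi=(2\pi)^{d/2}Z_{J,h}$. The second case of the next lemma adapts to positive temperature the use of arrangements in fixed-rank quadratic maximization [AFLS01].

**Lemma E.1.** *Let $\kappa\ge1$, and suppose that $\operatorname{Tr}(AA^\top)\le\kappa d$ or $\|J'\|\le\kappa$. For some $R=(2\kappa n/d)^{O(d)}$, one can compute in time $R\operatorname{poly}(n)$ a set $\mathcal Y$ of at most $R$ points such that $Z_{J,h}\le R\max_{y\in\mathcal Y}\Phi(y)$.*

*Proof.* **Case 1: $\operatorname{Tr}(AA^\top)\le\kappa d$.** Rotate $\mathbb R^d$ so that $\Sigma=I+\frac ndAA^\top$ is diagonal, and let
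$$\mathcal Y=\{y\in\mathbb Z^d:\|\Sigma^{-1/2}y\|\le\tfrac32\sqrt d\}.$$
Since $A^\top\Sigma^{-1}A\preceq\frac dnI$, we have $\|\Sigma^{-1/2}Ax\|\le\sqrt d$ for every $x$. The lattice point nearest to $Ax$ is within distance $\sqrt d/2$ of it, and so belongs to $\mathcal Y$. By (12), $Z_{J,h}\le e^{d/8}\sum_{y\in\mathcal Y}\Phi(y)$.

The unit cubes centered at points of $\mathcal Y$ lie in the ellipsoid $\|\Sigma^{-1/2}y\|\le2\sqrt d$. Comparing volumes and using the AM–GM inequality,
$$|\mathcal Y|\le(8\pi e)^{d/2}(\det\Sigma)^{1/2}\le\big(8\pi e(1+\kappa n/d)\big)^{d/2}.$$
The set can be listed one coordinate at a time.

**Case 2: $\|J'\|\le\kappa$.** For $\phi\in\mathbb R^n$, write $\log Z_{J',\phi}=\|\phi\|_1+g(\phi)$, so that
$$e^{g(\phi)}=\sum_x\exp\Big(\tfrac12\langle x,J'x\rangle-2\sum_i\max\{-\phi_ix_i,0\}\Big).$$
The function $g$ is $2$-Lipschitz in $\ell_1$. Let $\Theta$ be the least multiple of $d/n$ that is at least $\kappa^2n/d$. Let $\bar\phi$ be $\phi$ with its entries clipped to $[-\Theta,\Theta]$. We claim that
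$$0\le g(\bar\phi)-g(\phi)\le2d.\tag{13}$$
The lower bound holds term by term. For the upper bound, obtain $x'$ from $x$ by setting $x'_i=\operatorname{sign}\phi_i$ wherever $|\phi_i|>\Theta$. If this changes $k$ spins, the quadratic term changes by at most $2\kappa\sqrt{kn}\le d+\Theta k$. So the term of $x$ in $e^{g(\bar\phi)}$ is at most $e^{d-\Theta k}$ times the term of $x'$ in $e^{g(\phi)}$. Summing over all $x$ with a given $x'$ costs a factor of at most $e^d(1+e^{-\Theta})^n\le e^{2d}$. This proves (13).

Now let $\phi(y)=h+A^\top y$. For each nonconstant coordinate $\phi_i$, take the hyperplanes $\phi_i(y)=kd/n$ for all integers $|k|\le\Theta n/d$. There are at most $M=5\kappa^2n^3/d^2$ hyperplanes. They divide $\mathbb R^d$ into at most $(eM/d)^d=(2\kappa n/d)^{O(d)}$ cells.

On a closed cell $\mathcal C$, each entry of $\bar\phi(y)$ varies by at most $d/n$. So by (13), $g(\phi(y))$ varies by at most $4d$. Also, $\|\phi(y)\|_1$ is affine on $\mathcal C$. Let $y_{\mathcal C}$ maximize $\|\phi(y)\|_1-\|y\|^2/2$ over $\mathcal C$. By strong concavity,
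$$\Phi(y)\le e^{4d}\,\Phi(y_{\mathcal C})\,e^{-\|y-y_{\mathcal C}\|^2/2}\qquad(y\in\mathcal C).$$
Integrating gives $Z_{J,h}\le e^{4d}\sum_{\mathcal C}\Phi(y_{\mathcal C})$. We take $\mathcal Y$ to be the set of points $y_{\mathcal C}$.

To list the cells, insert the hyperplanes one at a time and test which sign patterns are feasible. After homogenizing the strict inequalities, each test asks whether a closed polyhedron in $\mathbb R^{d+1}$ is nonempty. Each $y_{\mathcal C}$ is the projection of a known point onto a polyhedron. Both tasks can be solved by projecting onto every intersection of at most $d+1$ bounding hyperplanes and checking feasibility. The total time is $(2\kappa n/d)^{O(d)}\operatorname{poly}(n)$. ∎

*Proof of Theorem 1.1.* Let $A^\top A$ be the part of the spectral decomposition of $J$ with eigenvalues above $1-1/c$, and let $J'=J-A^\top A$.

Suppose first that $c<\infty$. Split $J'+\frac1{2c}I=J_0-N$ into its positive and negative parts. Then $J_0\preceq(1-\frac1{2c})I$. The nonzero eigenvalues of $N$ are the positive numbers among the $\lambda_i-\frac1{2c}$. Therefore
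$$L(N)\le\Big(1+\frac1{\log(1+1/(2c))}\Big)\sum_i\log(1+\lambda_i).$$
A diagonal shift changes the partition function by a known factor. So Theorem D.1 estimates $Z_{PJ'P,\phi}$ within a factor $2$, for every field $\phi$ and coordinate projection $P$, in time $(2n\prod_i(1+\lambda_i))^{O_c(1)}$.

If $c=\infty$ and $J\succeq0$, then $0\preceq J'\preceq I$. Multiplying $J'$ by $1-1/(2n)$ changes these partition functions by a factor of at most $e^{1/4}$. Theorem 2.1, with the counting step in the proof of Lemma 2.3, then gives the same estimates in polynomial time.

If $d_+=0$, Lemma 2.3 finishes the proof. Otherwise, $\operatorname{Tr}(AA^\top)=d_+\bar\mu$ and $\|J'\|\le\max\{1,\lambda_1\}$. So Lemma E.1 applies with $d=d_+$ and the $\kappa$ of the theorem. It applies to every pinning as well, since pinning replaces $(A,J')$ by $(AP,PJ'P)$.

Estimate $\Phi$ within a factor $2$ at every point of $\mathcal Y$, with total failure probability at most $1/4$, and take the maximum. This approximates the partition function of any pinning within a factor $2R$. Lemma 2.3 gives both conclusions. ∎

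## F Technical lemmas

### F.1 Boosting crude estimates

*Proof of Lemma 2.3.* Consider the binary tree of pinnings, with root $o$. Let $Z_v$ be the total weight of the completions of $v$, and write $Z=Z_o$. Suppose first that we have numbers $\hat Z_v\in[Z_v/R,RZ_v]$ that are exact at the leaves. Give the edge from $v$ to its parent $v^-$ conductance $\hat Z_v$. Let $\pi(u)$ be the total conductance at $u$.

**Sampling.** The subtree rooted at $v$ has $\pi$-weight at most $2nRZ_v\le2nR^2\hat Z_v$. For any function $f$, Cauchy–Schwarz along paths to the root gives
$$\sum_u\pi(u)\big(f(u)-f(o)\big)^2\le2n^2R^2\sum_{v\ne o}\hat Z_v\big(f(v)-f(v^-)\big)^2 .$$
So the lazy random walk has relaxation time $O(n^2R^2)$. The root and the set of leaves each have stationary probability at least $1/(2nR^2)$. Conditioned on the leaves, the stationary law is exactly $p_{J,h}$.

Run the walk from $o$ for $O(n^2R^2\log(2nR/\varepsilon))$ steps, and output its position if it is a leaf. Repeating at most $O(nR^2\log(2/\varepsilon))$ times gives error at most $\varepsilon/2$.

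In the actual algorithm, $\hat Z_v$ is computed as a median when first needed, and then stored. Compare this with an ideal run in which each inaccurate estimate is replaced by $Z_v$. With logarithmically many repetitions in each median, the two runs agree with probability at least $1-\varepsilon/2$.

**Counting.** This step uses only samplers for the pinnings. If $\varepsilon<2^{-n}$, use brute force. Otherwise, descend from the root. At each vertex, use $O(n^3/\varepsilon^2)$ samples, each with error $\varepsilon/(20n)$, to estimate the marginal of the next spin within $\varepsilon/(10n)$. Move to a child whose estimated probability is at least $1/2$. Divide the weight of the final leaf by the product of the estimated probabilities. By Hoeffding's inequality, the result is within a factor $e^\varepsilon$ of $Z$ with probability at least $1-e^{-n}$. ∎

### F.2 A transport inequality

The following is a form of Cordero-Erausquin's inequality [Cor02]. It does not require $V$ to be convex.

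**Lemma F.1.** *Let $P=e^{-V}$ and $P'$ be densities of finite mixtures of Gaussians with identity covariance. There is a coupling of $Y\sim P$ and $Y'\sim P'$ such that*
$$\mathrm{KL}(P'\|P)\ge\mathbb E\big[V(Y')-V(Y)-\langle\nabla V(Y),Y'-Y\rangle\big].$$

*Proof.* Let $Y'=T(Y)$, where $T$ is the Knothe map, which matches successive conditional quantiles. It is smooth and triangular, with $\partial_iT_i>0$.

All the one-dimensional conditional laws are mixtures of unit Gaussians with means in a fixed interval $[-b,b]$. Their quantiles are within $b$ of the standard Gaussian quantiles, so $|T_i(y)-y_i|\le2b$. The change of variables $P'(T(y))\prod_i\partial_iT_i(y)=P(y)$ gives
$$\mathrm{KL}(P'\|P)=\mathbb E\Big[V(Y')-V(Y)-\sum_i\log\partial_iT_i(Y)\Big].$$
Use $\log t\le t-1$, and integrate by parts to get $\mathbb E[\partial_iT_i(Y)-1]=\mathbb E[(Y'_i-Y_i)\,\partial_iV(Y)]$. The boundary terms vanish because $T_i(y)-y_i$ is bounded. ∎

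## G Computational hardness with several negative spikes

*Proof of Theorem 1.2.* By the sparsification lemma [IPZ01] and the standard linear-size reduction, the hypothesis implies that 1-in-3-SAT with $n$ variables and $m=O(n)$ clauses needs time $2^{\Omega(n)}$.

Let $e_j(x)\in\{-1,0,1,2\}$ be the number of true literals in clause $j$, minus one. This is an affine function of $x\in\{\pm1\}^n$. Divide the clauses into $d$ groups of size at most $k=\lceil m/d\rceil$. If group $a$ consists of clauses $j_0,j_1,\dots$, put $\ell_a(x)=\sum_i3^ie_{j_i}(x)$. This integer vanishes only if every $e_{j_i}(x)$ does, since the first nonzero one is not divisible by $3$.

Therefore $\sum_x\exp(-3n\sum_a\ell_a(x)^2)$ is at least $1$ for a satisfiable instance, and at most $2^ne^{-3n}<1/4$ otherwise. Up to an explicit factor, this sum is $Z_{-N,h}$ with $N\succeq0$, $\operatorname{rank}N\le d$ and $\|N\|\le9^k\operatorname{poly}(n)$.

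For $d\le n/\log n$ we get $(1+\|N\|)^d\le9^{m+d}n^{O(d)}=2^{O(n)}$, with a constant that does not depend on $d$. For small enough $c_0$, an algorithm as in the statement would contradict the hypothesis. ∎
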